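\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\rgrad}{\operatorname{grad}}
\newcommand{\rhess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\title{Stepsizes Alone Make First-Order\\ Sequential Quadratic Programming Superlinear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential Quadratic Programming (SQP) with a multiple of the identity as its
model Hessian is known to converge linearly. We prove that the same iteration
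converges doubly exponentially when its stepsizes are computed from past
gradients. If the Riemannian Hessian has $s$ distinct nonzero eigenvalues, the
error is squared every $2s+1$ iterations, even if the minimizer is not isolated.
No rule that has to learn the eigenvalues can achieve the first squaring sooner.
If the eigenvalues are known, the order of convergence is $2^{1/(s+1)}$. In high
dimension this is optimal among all stepsize sequences bounded away from zero and
infinity, and no deterministic first-order method has order above $2^{1/s}$.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n} f(x)\qquad\text{subject to}\qquad x\in\cM=\{x:F(x)=0\},
\end{equation}
with smooth $f:\R^n\to\R$ and $F:\R^n\to\R^m$, and $d=n-m\ge1$. The simplest SQP
method for it takes as $x_{k+1}$ the solution of
\begin{equation}\label{eq:sqp}
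  \min_x\ \langle\nabla f(x_k),x-x_k\rangle+\frac1{2\eta_k}\|x-x_k\|^2
  \quad\text{subject to}\quad F(x_k)+\nabla F(x_k)(x-x_k)=0 .
\end{equation}
This method needs no retraction, no second derivatives and no quasi-Newton
matrix. Its only freedom is the scalar stepsize $\eta_k$.

Bai and Mei~\cite{BM} analyzed~\eqref{eq:sqp} by comparing it with Riemannian
gradient descent. Suppose that the Riemannian Hessian at a minimizer is positive
definite, with extreme eigenvalues $\lmin,\lmax$ and condition number $\kappa_R$.
Their main theorem states that the stepsize $1/\lmax$ gives local linear
convergence, so that $O(\kappa_R\log(1/\epsilon))$ iterations reach accuracy
$\epsilon$. They also raise the issue that $\lmax$ is usually unknown. We ask how
fast~\eqref{eq:sqp} can converge under the best choice of stepsizes, and how much
of that speed is available without knowledge of the problem.

\subsection{Contribution and related work}

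Let $s\le d$ be the number of distinct nonzero eigenvalues of the Riemannian
Hessian. We keep the iteration~\eqref{eq:sqp} and prove the following.

\begin{enumerate}
\item An explicit stepsize rule squares the error every $2s+1$ iterations
  (Theorem~\ref{thm:local}). A version that uses no problem constants, not even
  $s$, needs
  \[
    (2s+1)\log_2\log(1/\epsilon)+O(1)
  \]
  iterations locally (Corollary~\ref{cor:free}). Positive definiteness of the
  Hessian is replaced by a weaker error bound. With memory shorter than $s$, the
  rule converges linearly at a rate given by the best polynomial for the
  spectrum.
\item If the spectrum is known, $s+1$ iterations suffice for each squaring. We
  prove that the resulting order $2^{1/(s+1)}$ is optimal for~\eqref{eq:sqp} with
  stepsizes in a compact subset of $(0,\infty)$. The optimal order for arbitrary
  deterministic first-order methods is $2^{1/s}$, and $2s+1$ iterations are
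  necessary for the first squaring when the spectrum is unknown
  (Theorem~\ref{thm:lower}). The statements on order concern bounds that do not
  depend on $n$.
\item With a merit function test, the rule has global rate $k^{-1/2}$ and keeps
  its superlinear local rate (Theorem~\ref{thm:global}).
\end{enumerate}

\paragraph{Related work}
Iteration~\eqref{eq:sqp} belongs to the family of landing
methods~\cite{AP}; see Goyens and Feppon~\cite{GF}, who also give a line search.
The global rate $k^{-1/4}$ of~\cite{BM} has already been improved to $k^{-1/2}$
for closely related methods~\cite{STMM,COR}. Among recent local results, Curtis,
Guo and Robinson~\cite{CGR} prove linear convergence for gradient descent on
Fletcher's augmented Lagrangian. Muehlebach and Jordan~\cite{MJ} combine
linearized constraints with momentum and obtain accelerated linear rates on
strongly convex problems.

Superlinear convergence is classical for methods that change the search
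direction, such as quasi-Newton SQP~\cite{BT} and restarted conjugate
gradients~\cite{Cohen}. Explicit quasi-Newton rates under linear constraints
appear in~\cite{JY}. In fixed dimension, multivariate secant methods~\cite{OR}
can have order above $2^{1/d}$. This is consistent with our lower bounds, whose
dimension grows with the number of iterations.

For methods that change only the stepsize, it is classical that the reciprocal
eigenvalues terminate gradient descent on a convex quadratic.
Theorem~\ref{thm:local}(c) is a direct extension of this fact. The
Barzilai--Borwein rule is superlinear on two-dimensional quadratics~\cite{BB}.
The closest relatives of our rule are Fletcher's limited memory steepest
descent~\cite{Fletcher}, proved R-linear on quadratics in~\cite{CG}, and hybrid
GMRES~\cite{NRT}. From them we take the idea of fitting a polynomial to past
gradients and using its roots as reciprocal stepsizes. Ridge regularization of
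such fits was used for extrapolation in~\cite{SDB}. We know of no earlier proof
that stepsizes computed from past gradients give superlinear convergence on
nonquadratic problems of arbitrary dimension, with or without constraints. Our
lower bounds build on the tridiagonal and zero-chain constructions
of~\cite{NY,CDHS}.

\paragraph{Paper organization}
Section~\ref{sec:prelim} contains the assumptions and the stepsize rule. The
results are stated in Section~\ref{sec:main} and proved in
Sections~\ref{sec:proof-local}--\ref{sec:proof-global}.
Section~\ref{sec:example} treats the eigenvalue problem.

\subsection{Notation}
Norms are Euclidean or the induced operator norms, and $\ball(x,\delta)$ is a
closed ball. The Jacobian $\nabla F(x)$ is an $m\times n$ matrix, and $\dagger$
denotes the pseudoinverse. The coordinate vectors are $\mathbf e_i$. Constants in
$O(\cdot)$ depend only on the constants in the assumptions, including $s$, and on
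the parameters of the stepsize rule. They have no other dependence on $n$ or $m$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}
Fix a local minimizer $x_\star$ of~\eqref{eq:problem} and a radius $\delta>0$.
The first two assumptions are those of~\cite{BM}.

\begin{assumption}[Smoothness]\label{ass:smooth}
On $\ball(x_\star,\delta)$, the functions $f$, $F$ and their first and second
derivatives are Lipschitz. The Lipschitz constants of $\nabla f$ and $\nabla F$
are $\beta_f$ and $\beta_F$.
\end{assumption}

\begin{assumption}[Constraint qualification]\label{ass:cq}
On $\ball(x_\star,\delta)$ we have $\sigma_{\min}(\nabla F(x))\ge\gamma>0$.
\end{assumption}

For $x$ in this ball, feasible or not, define the tangent projection, the
extended Riemannian gradient and the residual by
\[
  P_x=I-\nabla F(x)^\dagger\nabla F(x),\qquad \rgrad f(x)=P_x\nabla f(x),\qquad
  R(x)=\|\rgrad f(x)\|+\|F(x)\|.
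\]
At a local minimizer $\bar x$, the Lagrangian
$\mathcal L_{\bar x}=f-\langle\nabla F(\bar x)^{\dagger\sT}\nabla f(\bar x),F\rangle$
has zero gradient, and the Riemannian Hessian is the positive semidefinite matrix
$\rhess f(\bar x)=P_{\bar x}\nabla^2\mathcal L_{\bar x}(\bar x)P_{\bar x}$.

\begin{assumption}[Error bound]\label{ass:eb}
There is a closed set $\cX\subseteq\ball(x_\star,\delta/2)$ of local minimizers,
containing $x_\star$ and with $f$ constant on it, such that
\[
  \dist(x,\cX)\le\nu R(x)\qquad\text{for all }x\in\ball(x_\star,\delta/4).
\]
For each $\bar x\in\cX$, the set $\Lambda(\bar x)$ of nonzero eigenvalues of
$\rhess f(\bar x)$ has at most $s$ elements, where $1\le s\le d$, and lies in
$[\lmin,\lmax]\subset(0,\infty)$. We put $\kappa_R=\lmax/\lmin$.
\end{assumption}

If $\rhess f(x_\star)$ is positive definite on the tangent space, as assumed
in~\cite{BM}, then Assumption~\ref{ass:eb} holds with $\cX=\{x_\star\}$ after
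shrinking $\delta$; see Section~\ref{sec:expansion}. We call this the
\emph{nondegenerate case}. Counting eigenvalues imposes no restriction, since
$s=d$ is always allowed. For $t\ge1$ let
\begin{equation}\label{eq:Et}
  E_t=\sup_{\bar x\in\cX}\ \min_{\eta_1,\dots,\eta_t\in[1/\lmax,1/\lmin]}\
  \max_{\lambda\in\Lambda(\bar x)}\ \prod_{i=1}^t|1-\eta_i\lambda|,
\end{equation}
where an empty maximum is $0$. Then $E_t\le(1-1/\kappa_R)^t$, and $E_t=0$ for
$t\ge s$. Chebyshev polynomials give $E_t\le2e^{-2t/\sqrt{\kappa_R}}$.

\subsection{The SQP iterate and the stepsize rule}
The solution of~\eqref{eq:sqp} is $x_{k+1}=S_{\eta_k}(x_k)$, where
\begin{equation}\label{eq:closed}
  S_\eta(x)=x-\eta\rgrad f(x)-\nabla F(x)^\dagger F(x).
\end{equation}
Our rule has a base stepsize $h>0$, a memory $t\ge1$ and an optional bound
$B\in(0,\infty]$. It works in cycles. If $R(x)=0$, the method stays at $x$.
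Otherwise the cycle starting at $x$ has three parts.

\begin{enumerate}
\item \emph{Probe.} Take $t+1$ steps $y_0=S_h(x)$, $y_1=S_h(y_0)$, \dots,
  $y_t=S_h(y_{t-1})$, and form
  \[
    v_j=h^{-j}\sum_{i=0}^j(-1)^i\binom ji\rgrad f(y_i),\qquad 0\le j\le t.
  \]
\item \emph{Fit.} Find the vector $c\in\R^t$ with $\|c\|\le B$ that minimizes
  \begin{equation}\label{eq:fit}
    \Phi(c)=\Big\|v_0+\sum_{j=1}^tc_jv_j\Big\|^2+R(x)^4\|c\|^2 .
  \end{equation}
  Factor $p_c(\lambda):=1+\sum_{j=1}^tc_j\lambda^j=\prod_{i=1}^t(1-\zeta_i\lambda)$
  with $\zeta_i\in\mathbb C$.
\item \emph{Sweep.} Starting from $y_t$, take one step with stepsize
  $\operatorname{Re}\zeta_i$ for each $i$ with $\operatorname{Re}\zeta_i>0$, in
  any order. The last point $x'$ starts the next cycle.
\end{enumerate}
A cycle consists of at most $2t+1$ iterations of~\eqref{eq:sqp}. The rule
evaluates $\nabla f$, $F$ and $\nabla F$ only at the iterates.

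\section{Main results}\label{sec:main}

\subsection{Local convergence theorem}

\begin{theorem}[Local superlinear convergence of SQP]\label{thm:local}
Let Assumptions~\ref{ass:smooth}--\ref{ass:eb} hold. In each case below there are
$\varepsilon>0$ and $C<1/\varepsilon$ such that, if
$r_0=\|x_0-x_\star\|\le\varepsilon$, the iterates of~\eqref{eq:sqp} converge to a
point $x_\infty\in\cX$ and satisfy the stated bounds for all $j,k\ge0$.
\begin{enumerate}[(a)]
\item Use the rule with any $h>0$, any $t\ge s$ and $B=\infty$. Let $x^{(j)}$ be
  the starting point of cycle $j$. Then
  \[
    \|x^{(j+1)}-x_\infty\|\le C\|x^{(j)}-x_\infty\|^2,\qquad
    \|x_k-x_\infty\|\le(Cr_0)^{2^{\lfloor k/(2t+1)\rfloor}}.
  \]
\item Use the rule with $h\le1/\lmax$, any $t\ge1$ and
  $(1+1/\lmin)^t\le B<\infty$. Fix $q$ with $(1-h\lmin)^{t+1}E_t<q<1$. Then
  \[
    \|x_k-x_\infty\|\le Cq^{k/(2t+1)}r_0 .
  \]
\item In the nondegenerate case with
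  $\Lambda(x_\star)=\{\lambda_1,\dots,\lambda_s\}$, let $\eta_k$ run periodically
  through $1/\lambda_1,\dots,1/\lambda_s$. Then
  \[
    \|x_{k+s+1}-x_\star\|\le C\|x_k-x_\star\|^2,\qquad
    \|x_k-x_\star\|\le(Cr_0)^{2^{\lfloor k/(s+1)\rfloor}}.
  \]
\end{enumerate}
The numbers $\varepsilon,C$ depend only on the constants in the assumptions and
on $h,t,B,q$.
\end{theorem}

Part (a) with $t=d$ applies to every problem covered by the local theorem
of~\cite{BM}. Part (b) is meant for large $s$. With $h=1/\lmax$, its asymptotic
factor per iteration is at most $1-1/\kappa_R$ for every $t$, and at most
$e^{-1/(3\sqrt{\kappa_R})}$ once $t\ge\sqrt{\kappa_R}$. The memory can also be
chosen automatically.

\begin{corollary}[No problem constants]\label{cor:free}
Take any $h>0$ and $B=\infty$. In each cycle, end the probe at the first $t\ge1$
for which $\min\Phi\le R(x)^4\log^2R(x)$, or at $t=d$ if that comes first. Under
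Assumptions~\ref{ass:smooth}--\ref{ass:eb}, if $x_0$ is close enough to $x_\star$,
then every cycle has at most $2s+1$ iterations, and there is $x_\infty\in\cX$ with
\[
  \|x_k-x_\infty\|\le\exp\big(-2^{k/(2s+1)}\big)\qquad\text{for all }k\ge0 .
\]
\end{corollary}

\noindent{\bf Remark} These results assume exact arithmetic, and our constants
grow rapidly with the memory. Theorem~\ref{thm:global} removes the need to start
in the resulting small neighborhood.

\subsection{Lower bounds}

\begin{theorem}[Optimality]\label{thm:lower}
Fix $0<\lambda_1<\dots<\lambda_s$ and $0<r\le1/4$. All problems below are
nondegenerate, have exactly $s$ distinct eigenvalues, and satisfy
Assumptions~\ref{ass:smooth}--\ref{ass:eb} with constants depending only on the
$\lambda_i$. Each comes with a starting point satisfying
$0<\|x_0-x_\star\|\le r$.
\begin{enumerate}[(a)]
\item Let $0<\underline\eta\le\overline\eta<\infty$ and $K\ge1$. There is a
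  problem with quadratic $f$ and $F$ and with
  $\Lambda(x_\star)=\{\lambda_1,\dots,\lambda_s\}$ on which, for \emph{every}
  sequence of stepsizes in $[\underline\eta,\overline\eta]$, the iterates
  of~\eqref{eq:sqp} satisfy
  \[
    \|x_k-x_\star\|\ge(c_0\,4^{-k}r)^{2^{\lfloor k/(s+1)\rfloor}},\qquad 0\le k\le K.
  \]
\item Consider any deterministic method that knows $F$ and the $\lambda_i$, and
  evaluates $(f,\nabla f)$ at $k$ points of its choice. There is a problem with
  $\Lambda(x_\star)=\{\lambda_1,\dots,\lambda_s\}$ on which its output is at
  distance at least $(c_0r)^{2^{\lfloor k/s\rfloor}}$ from $x_\star$.
\item Consider any deterministic rule that chooses $\eta_k$ from
  $x_0,\dots,x_k$ and the values of $f,\nabla f,F,\nabla F$ at these points. There
  is a problem with $\Lambda(x_\star)\subset[\lambda_1,\lambda_s+1]$ on which
  $\|x_k-x_\star\|\ge c_0r$ for all $k\le2s$.
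\end{enumerate}
Here $c_0>0$ depends only on the $\lambda_i$ and, in (a), on
$\underline\eta,\overline\eta$.
\end{theorem}

In (a), the stepsizes may depend on the whole problem, and the exponent of $r$
equals that of Theorem~\ref{thm:local}(c) for every $k$. Part (c) matches the
cycle length of Theorem~\ref{thm:local}(a) with $t=s$.

\medskip
\noindent{\bf Remark on the cost of infeasibility} The exponent in (b) is also
attained. The step $S_0$ is a pure feasibility correction and does not evaluate
$\nabla f$. By Lemma~\ref{lem:multi} below, the stepsizes
$0,1/\lambda_1,\dots,1/\lambda_s$ square the error with $s$ gradients. Thus
omitting this correction costs exactly one more gradient per squaring. The
difference does not show in the linear rate.

\subsection{Global convergence}
Write $\cM_\epsilon=\{x:\|F(x)\|\le\epsilon\}$. We use the following global
assumptions from~\cite{BM}.

\begin{assumption}[Global assumptions]\label{ass:global}
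The maps $\nabla f,\nabla F$ are Lipschitz on $\R^n$ with constants
$\beta_f,\beta_F>0$. For some $\epsilon_0,G,\gamma>0$ and $\underline f\in\R$, we
have $\|\nabla f\|\le G$, $f\ge\underline f$ and
$\sigma_{\min}(\nabla F)\ge\gamma$ on $\cM_{\epsilon_0}$.
\end{assumption}

Put
\[
  \sigma=2G/\gamma,\qquad\beta=\beta_f+\sigma\beta_F,\qquad
  \epsilon_1=\min\{\epsilon_0,G\gamma/\beta\},\qquad\Psi=f+\sigma\|F\|.
\]
The \emph{safeguarded rule} keeps a sweep if all its points lie in
$\cM_{\epsilon_1}$ and $\Psi(S_h(x'))\le\Psi(y_t)$. Otherwise it discards the
sweep and sets $x'=y_t$. This test uses values of $f$. It is delayed by one step
to avoid the Maratos effect, as in the watchdog technique~\cite{CPLP}.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass:global} hold, let $x_0\in\cM_{\epsilon_1}$, and use the
safeguarded rule with $h\le\epsilon_1/(G\gamma)$ and $B=\infty$. For every
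$k\ge1$, one of the first $k$ steps, counting discarded ones, starts at a point
$x$ with
\[
  h\|\rgrad f(x)\|^2+(G/\gamma)\|F(x)\|\le8\,[\Psi(x_0)-\underline f]/k .
\]
Suppose also that the points $x^{(j)}$ accumulate at a minimizer $x_\star$
satisfying Assumptions~\ref{ass:smooth}--\ref{ass:eb}, and that $t\ge s$. Then
$x^{(j)}\to x_\star$, and $\|x^{(j+1)}-x_\star\|\le C\|x^{(j)}-x_\star\|^2$ for
all large $j$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:proof-local}

\subsection{Expansion over several steps}\label{sec:expansion}
Given $\bar x\in\cX$, abbreviate $P=P_{\bar x}$, $P^\perp=I-P$,
$W=\nabla^2\mathcal L_{\bar x}(\bar x)$ and $H=PWP$. The next two lemmas are
proved in the appendix and use only Assumptions~\ref{ass:smooth}
and~\ref{ass:cq}. The first is a form of the expansion in~\cite{BM} that keeps the
normal term explicit.

\begin{lemma}\label{lem:taylor}
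For $x=\bar x+e\in\ball(x_\star,\delta)$, each of the vectors
\[
  \rgrad f(x)-PWe,\qquad F(x)-\nabla F(\bar x)e,\qquad
  \nabla F(x)^\dagger F(x)-P^\perp e
\]
has norm $O(\|e\|^2)$.
\end{lemma}

Since $PWe=He+PWP^\perp e$, the lemma implies
\begin{equation}\label{eq:split}
  \|P^\perp e\|=O(\|F(x)\|+\|e\|^2),\qquad
  \|He\|\le\|\rgrad f(x)\|+O(\|F(x)\|+\|e\|^2).
\end{equation}
In the nondegenerate case $\|He\|\ge\lmin\|Pe\|$. Then~\eqref{eq:split} gives
$\|e\|=O(R(x))$ for small $e$, which is Assumption~\ref{ass:eb}.

The second lemma says that, after one initial step, SQP applies a polynomial in
the Riemannian Hessian up to a quadratic error.

\begin{lemma}\label{lem:multi}
For each $N$ there is a constant $C_N$ with the following property. Let
$\eta_0,\dots,\eta_{N-1}\in[0,\overline\eta]$ and
$\Gamma=C_N(1+\overline\eta)^{2N}$. Suppose that $r=\|x_0-\bar x\|\le1/\Gamma$ and
$x_{i+1}=S_{\eta_i}(x_i)$. Put
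\[
  a=(P-\eta_0PW)(x_0-\bar x),\qquad \Pi_i=\prod_{l=1}^{i-1}(I-\eta_lH).
\]
Then for $1\le i\le N$ we have $\|x_i-\bar x\|\le\Gamma r$ and
\[
  \max\big\{\|x_i-\bar x-\Pi_ia\|,\ \|\rgrad f(x_i)-\Pi_iHa\|,\ \|F(x_i)\|\big\}
  \le\Gamma r^2 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:local}}
In part (c), any $s$ consecutive stepsizes include every $1/\lambda_i$, so the
corresponding product of the matrices $I-\eta H$ vanishes on the tangent space.
Lemma~\ref{lem:multi}, started at $x_k$, gives
$\|x_{k+s+1}-x_\star\|\le C\|x_k-x_\star\|^2$ and
$\|x_{k+i}-x_\star\|\le C\|x_k-x_\star\|$ for $i\le s$. Induction proves (c).

For (a) and (b), consider a cycle starting at a point $x$ near $x_\star$. Let
$\bar x$ be a nearest point of $\cX$, and put $e=x-\bar x$ and $r=\|e\|$. By
Lemma~\ref{lem:taylor} and Assumption~\ref{ass:eb},
\begin{equation}\label{eq:equiv}
  r/\nu\le R(x)=O(r).
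\end{equation}
The vectors $v_j$ may be almost linearly dependent, so the $\zeta_i$ need not
approximate reciprocal eigenvalues. We will only control the vector $p_c(H)g$
defined below and the size of $c$.

\paragraph{Step 1: The probe.}
Let $g=H(P-hPW)e$. Lemma~\ref{lem:multi} gives
$\rgrad f(y_i)=(I-hH)^ig+O(r^2)$. By the binomial theorem, $v_j=H^jg+O(r^2)$.
Hence, for every $c\in\R^t$,
\begin{equation}\label{eq:model}
  v_0+\sum_{j=1}^tc_jv_j=p_c(H)g+O\big((1+\|c\|)r^2\big).
\end{equation}

\paragraph{Step 2: The fit.}
Let $p_{c^\circ}(\lambda)=\prod_i(1-\eta_i\lambda)$ attain the minimum
in~\eqref{eq:Et} at $\bar x$. Then $\|c^\circ\|\le(1+1/\lmin)^t\le B$. Since $g$
lies in the range of $H$, we have $\|p_{c^\circ}(H)g\|\le E_t\|g\|$.
By~\eqref{eq:equiv} and~\eqref{eq:model}, the minimizer $c$ satisfies
\begin{equation}\label{eq:value}
  \Phi(c)^{1/2}\le\Phi(c^\circ)^{1/2}\le E_t\|g\|+O(r^2).
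\end{equation}
In (b) we have $\|c\|\le B=O(1)$. In (a) we have $E_t=0$, so
$R(x)^2\|c\|\le\Phi(c)^{1/2}=O(r^2)$, and again $\|c\|=O(1)$ by~\eqref{eq:equiv}.
In both cases, \eqref{eq:model} and~\eqref{eq:value} now give
\begin{equation}\label{eq:poly}
  \|p_c(H)g\|\le E_t\|g\|+O(r^2).
\end{equation}

\paragraph{Step 3: The sweep.}
The $\zeta_i$ are the roots of $z^t+c_1z^{t-1}+\dots+c_t$, so
$|\zeta_i|\le1+\|c\|=O(1)$ by Cauchy's bound. Thus Lemma~\ref{lem:multi} applies
to the whole cycle. Let
$\tilde p(\lambda)=\prod_i(1-\max\{\operatorname{Re}\zeta_i,0\}\lambda)$. All
points of the cycle are within $O(r)$ of $x$, and
\begin{equation}\label{eq:end}
  \rgrad f(x')=\tilde p(H)(I-hH)^tg+O(r^2),\qquad F(x')=O(r^2).
\end{equation}
For $\lambda\ge0$ and $\zeta\in\mathbb C$,
\[
  |1-\max\{\operatorname{Re}\zeta,0\}\lambda|
  \le|1-(\operatorname{Re}\zeta)\lambda|\le|1-\zeta\lambda| .
\]
Therefore $|\tilde p|\le|p_c|$ on the spectrum of $H$. Let
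$\theta=\max_{\lambda\in[\lmin,\lmax]}|1-h\lambda|$. Expanding $g$ in an
orthonormal eigenbasis of $H$ and using~\eqref{eq:poly}, we obtain
\begin{equation}\label{eq:cycle}
  \|\rgrad f(x')\|\le\theta^tE_t\|g\|+O(r^2).
\end{equation}

\paragraph{Step 4: Chaining the cycles.}
In (a), equations~\eqref{eq:equiv}, \eqref{eq:end} and~\eqref{eq:cycle} give
$R(x')=O(R(x)^2)$. In particular $R(x')\le R(x)/2$ on a fixed neighborhood of
$x_\star$. While the cycles start in this neighborhood, their total displacement
is $O(\sum_jR(x^{(j)}))=O(r_0)$. For small $r_0$, they therefore never leave it.
The iterates converge to a point $x_\infty$, which lies in $\cX$ by the error
bound.

All points of cycle $j$ are within $O(R(x^{(j)}))$ of $x_\infty$. Conversely,
$R(x^{(j)})=O(\|x^{(j)}-x_\infty\|)$ by Lemma~\ref{lem:taylor}. This proves the
first bound in (a). The second follows because $x_k$ belongs to a cycle with index
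$j\ge\lfloor k/(2t+1)\rfloor$.

In (b) we have $\theta=1-h\lmin$. Since $g=(I-hH)He-hHPWP^\perp e$,
\eqref{eq:split} gives
$\|g\|\le\theta\|\rgrad f(x)\|+O(\|F(x)\|+r^2)$. Choose $q_0$ with
$\theta^{t+1}E_t<q_0<q$. By~\eqref{eq:cycle}, there is a constant $C_1$ such that
\[
  \|\rgrad f(x')\|\le q_0\|\rgrad f(x)\|+C_1\|F(x)\|+O(r^2).
\]
Since $F(x')=O(r^2)$, the potential $V=\|\rgrad f\|+(1+C_1/q_0)\|F\|$ satisfies
\[
  V(x')\le q_0V(x)+O(V(x)^2)\le qV(x)
\]
near $x_\star$. The same chaining argument proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:free}}
Let $\ell=\log(1/R(x))$ be large. By~\eqref{eq:value}, memory $s$ gives
$\min\Phi=O(R(x)^4)$. So the test succeeds at some $t\le s$, and then
$\|c\|\le\ell$. By~\eqref{eq:model}, $\|p_c(H)g\|=O(\ell r^2)$. The stepsizes of
the sweep are at most $1+\ell$, so the constant $\Gamma$ in Lemma~\ref{lem:multi}
is bounded by a power of $\ell$, and $\Gamma r\le1$. Step 3 then shows, for a
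constant $C$, that the cycle stays within $\ell^CR(x)$ of $x$ and that
$R(x')\le\ell^CR(x)^2$.

Thus $\ell_j=\log(1/R(x^{(j)}))$ satisfies $\ell_{j+1}\ge2\ell_j-C\log\ell_j$. For
large $\ell_0$, the iterates stay near $x_\star$ and converge as in Step 4, and
$\ell_j\ge(3/2)^j\ell_0$. Consequently
\[
  \ell_j\ge2^j\ell_0\prod_{i<j}\Big(1-\frac{C\log\ell_i}{2\ell_i}\Big)
  \ge2^{j-1}\ell_0 .
\]
The points of cycle $j$ are within $e^{-\ell_j/2}\le\exp(-2^{j+1})$ of $x_\infty$.
If $x_k$ lies in cycle $j$, then $j+1\ge k/(2s+1)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Let $A$ be an $s\times s$ symmetric tridiagonal matrix with eigenvalues
$\lambda_1,\dots,\lambda_s$ and with all $A_{i,i+1}\ne0$. The Lanczos process,
applied to $\operatorname{diag}(\lambda_1,\dots,\lambda_s)$ and the all-ones
vector, produces one. For any such matrix, every eigenvector has nonzero first and
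last entries, and $A^{-1}\mathbf e_1$ has a nonzero last entry. Indeed, if one of
these entries vanished, the three-term recurrence would force the whole vector to
vanish.

\subsection{Part (a): all stepsize sequences}
We construct a chain of coordinates along which the error advances by at most one
position per step and can never be cancelled.

\paragraph{Step 1: The problem.}
The variables are blocks $(w_j,u_j)\in\R\times\R^s$ for $0\le j\le J$, where
$n=(J+1)(s+1)\ge K+3$. Write $z_j=u_{j,s}$ and set
\[
  f=\sum_{j=0}^J\Big(\frac12u_j^\sT Au_j-w_ju_{j,1}\Big),\qquad
  F_0=w_0,\qquad F_{j+1}=w_{j+1}-z_j^2\quad(0\le j<J).
\]
The rows of $\nabla F$ are orthogonal and have norm at least $1$. Also
$\|\nabla^2f\|\le\lambda_s+1$, and $\nabla F$ is $2$-Lipschitz. At $x_\star=0$ we
have $\nabla f=0$, and the Riemannian Hessian acts on the tangent space as
$A\oplus\dots\oplus A$. So the assumptions hold with constants independent of $J$.
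Let $x_0$ have $w_0=r$ and all other coordinates zero.

\paragraph{Step 2: One SQP step.}
Subproblem~\eqref{eq:sqp} splits over the pairs $(z_j,w_{j+1})$ and the remaining
single coordinates. We get $w_0^+=0$, and the other unpaired coordinates take a
plain gradient step. For each pair,
\begin{equation}\label{eq:pair}
  w_{j+1}^+=z_j(2z_j^+-z_j),\qquad
  z_j^+=z_j-\frac{\eta\,\partial_{z_j}f+2z_j(z_j^2-w_{j+1}-\eta u_{j+1,1})}{1+4z_j^2}.
\end{equation}
Rename the coordinates $w_0,u_{0,1},\dots,u_{0,s},w_1,\dots$ as
$\xi_0,\xi_1,\dots$, in this order. Suppose that $\xi_{i+1}$ is a $u$-coordinate.
Then $\partial_{\xi_{i+1}}f$ is a linear combination of
$\xi_i,\xi_{i+1},\xi_{i+2}$, and the coefficient of $\xi_i$ is nonzero.

This and~\eqref{eq:pair} have two consequences. First, by induction, $x_k$ is
supported on the indices $i\le k$. Second, there are $b_1,b_2>0$, depending only
on $A,\underline\eta,\overline\eta$, such that
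\begin{equation}\label{eq:advance}
  |\xi_{i+1}^+|\ge b_1|\xi_i|-b_2(|\xi_{i+1}|+|\xi_{i+2}|)
\end{equation}
whenever $\xi_{i+1}$ is a $u$-coordinate and $|\xi_l|\le1$ for all $l>i$.

\paragraph{Step 3: Some coordinate stays large.}
Let $b=\min\{1,b_1/(1+2b_2)\}$. For $0<\rho\le1$ define thresholds by
\[
  \tau_0(\rho)=\rho,\qquad
  \tau_{i+1}(\rho)=\begin{cases}
    b\,\tau_i(\rho)&\text{if $\xi_{i+1}$ is a $u$-coordinate},\\
    \tau_i(\rho)^2/2&\text{if $\xi_{i+1}$ is a $w$-coordinate}.
  \end{cases}
\]
They are nonincreasing in $i$, and $\tau_i(\rho/4)\le\tau_i(\rho)/4$. We claim
that for each $k\le K$, some coordinate of $x_k$ satisfies
$|\xi_i|\ge\tau_i(4^{-k}r)$.

This holds for $k=0$. Suppose it holds for some $k<K$. Put $\rho=4^{-k}r$ and take
the largest such $i$. Then $i\le k$, and $|\xi_l|<\tau_l(\rho)\le1$ for $l>i$. If
$\xi_{i+1}$ is a $u$-coordinate, \eqref{eq:advance} gives
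\[
  |\xi_{i+1}^+|\ge(b_1-2b_2b)\tau_i(\rho)\ge\tau_{i+1}(\rho).
\]
If $\xi_{i+1}$ is a $w$-coordinate, then either
$|\xi_i^+|\ge|\xi_i|/4\ge\tau_i(\rho/4)$, or~\eqref{eq:pair} gives
\[
  |\xi_{i+1}^+|=|\xi_i|\,|2\xi_i^+-\xi_i|\ge\xi_i^2/2\ge\tau_{i+1}(\rho).
\]
In every case the claim holds for $k+1$.

Finally, let $m_j$ be the last threshold in block $j$. Then $m_0=b^s\rho$ and
$m_{j+1}=b^sm_j^2/2$, so $m_j\ge(b^{2s}\rho/2)^{2^j}$. An index $i\le k$ lies in a
block $j\le\lfloor k/(s+1)\rfloor$. This proves (a) with $c_0=b^{2s}/2$. \qed

\subsection{Part (b): all first-order methods}
It suffices to give an unconstrained problem, since we can append a variable $w$
with the constraint $w=0$. Choose $a\in\R^s$ and $\alpha\ne0$ with $a_s=1$ and
$Aa=\alpha\mathbf e_1$. Let
\[
  J=\lfloor k/s\rfloor,\qquad \rho_0=r/(2\|a\|)\le1/8,\qquad \rho_{j+1}=\rho_j^2 .
\]
Fix a smooth function $\chi$ that equals $1$ on $[-1/4,1/4]$ and $0$ outside
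$[-1/2,1/2]$. For $u=(u_0,\dots,u_J)\in\R^{(J+1)s}$, again with $z_j=u_{j,s}$,
define
\[
  \phi(u)=\frac12\sum_{j=0}^Ju_j^\sT Au_j-\alpha\rho_0u_{0,1}
  -\alpha\sum_{j=1}^J\rho_ju_{j,1}\,
  \chi\Big(\frac{z_{j-1}}{\rho_{j-1}}-1\Big)\chi\Big(\frac{u_{j,1}}{\rho_{j-1}}\Big).
\]
Term $j$ of the last sum equals
$\rho_{j-1}^3\psi(z_{j-1}/\rho_{j-1},u_{j,1}/\rho_{j-1})$ for a fixed smooth
function $\psi$ with compact support. Each coordinate occurs in at most two such
terms. So $\|\nabla^2\phi\|$ and $\|\nabla^3\phi\|$ are bounded independently of
$J$ and $r$.

Near the point $u^\star$ with blocks $u_j^\star=\rho_ja$, all the cutoffs equal
$1$. Hence $\nabla\phi(u^\star)=0$ and
$\nabla^2\phi(u^\star)=A\oplus\dots\oplus A$. Also $\|u^\star\|\le r$. Term $j$
vanishes near any point with $z_{j-1}=0$. Consequently, if $u$ is supported on its
first $i$ coordinates, then $\nabla\phi(u)$ is supported on the first $i+1$.

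We finish with the usual resisting oracle~\cite{NY,CDHS}. In dimension
$(J+1)s+k+1$, let $x_0=0$ and
\[
  f(x)=\phi(U^\sT x)+\frac{\lambda_1}2\|x-UU^\sT x\|^2,\qquad x_\star=Uu^\star,
\]
where $U$ has orthonormal columns $U_1,U_2,\dots$. Let $q_0,\dots,q_{k-1}$ be the
queries and $q_k$ the output. After seeing $q_i$, choose $U_{i+1}$ orthogonal to
$q_0,\dots,q_i$ and to the earlier columns. Choose any remaining columns
orthogonal to all the $q_i$.

Then $U^\sT q_i$ is supported on its first $i$ coordinates. The answer at $q_i$
therefore depends only on $U_1,\dots,U_{i+1}$, and the construction is consistent.
The coordinate $z_J$ has index $(J+1)s>k$, so it vanishes at $U^\sT q_k$. Hence
$\|q_k-x_\star\|\ge\rho_J=\rho_0^{2^J}$. \qed

\subsection{Part (c): unknown spectrum}
For $\omega\in\{0,1/s,\dots,1\}$ let $A_\omega=A+\omega\mathbf e_s\mathbf e_s^\sT$.
These $s+1$ matrices have disjoint spectra. Indeed, if $A_\omega v=\lambda v$ and
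$A_{\omega'}v'=\lambda v'$ with $v,v'\ne0$, then $(\omega-\omega')v_sv_s'=0$, and
so $\omega=\omega'$. Each has simple eigenvalues, since no eigenvector has last
entry zero. Say that $\eta$ \emph{hits} $\lambda$ if $|1-\eta\lambda|<b$. Fix
$b\in(0,1)$ so small that no $\eta$ hits two of these $s(s+1)$ eigenvalues.

Let $r'=r/(1+1/\lambda_1)$, and consider
\[
  f(w,u)=\frac12u^\sT A_\omega u-wu_1,\qquad F(w,u)=w-r',\qquad x_0=0 .
\]
The solution is $x_\star=(r',u^\star)$ with $u^\star=r'A_\omega^{-1}\mathbf e_1$,
so $r'\le\|x_\star\|\le r$. The first step gives $x_1=(r',0)$. For $k\ge1$ we have
$x_k=(r',u^{k})$, where
\[
  u^{k}-u^\star=-\prod_{l=1}^{k-1}(I-\eta_lA_\omega)u^\star .
\]
By tridiagonality, $u^k$ is supported on its first $k-1$ coordinates for $k\le s$.
So the points $x_0,\dots,x_s$, the data observed there, and the stepsizes
$\eta_0,\dots,\eta_s$ do not depend on $\omega$.

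Choose $\omega$ such that $\eta_1,\dots,\eta_s$ hit no eigenvalue of $A_\omega$.
The $s-1$ stepsizes $\eta_{s+1},\dots,\eta_{2s-1}$ miss at least one eigenvalue
$\lambda$ of $A_\omega$. If $v$ is a corresponding unit eigenvector, then
\[
  \|x_k-x_\star\|\ge b^{2s-1}|\langle v,u^\star\rangle|=b^{2s-1}r'|v_1|/\lambda,
  \qquad1\le k\le2s .
\]
There are finitely many possible pairs $(\lambda,v)$, and $v_1\ne0$ for each.
\qed

\section{Proof of Theorem~\ref{thm:global}}\label{sec:proof-global}

We use a standard exact penalty estimate.

\begin{lemma}\label{lem:descent}
If $x\in\cM_{\epsilon_1}$, then $S_h(x)\in\cM_{\epsilon_1}$ and
\[
  \Psi(S_h(x))\le\Psi(x)-\frac h2\|\rgrad f(x)\|^2-\frac G{2\gamma}\|F(x)\| .
\]
\end{lemma}
\begin{proof}
The two parts of the step $\Delta=S_h(x)-x$ in~\eqref{eq:closed} are orthogonal.
So
\[
  \|\Delta\|^2\le h^2\|\rgrad f(x)\|^2+\|F(x)\|^2/\gamma^2\le2\epsilon_1^2/\gamma^2 .
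\]
The linearized constraint gives
$\|F(x+\Delta)\|\le\beta_F\|\Delta\|^2/2\le\epsilon_1/2$, where we used
$\epsilon_1\le G\gamma/\beta\le\gamma^2/(2\beta_F)$. Expanding $f$ as well,
\[
  \Psi(x+\Delta)\le\Psi(x)-h\|\rgrad f(x)\|^2-\frac G\gamma\|F(x)\|
  +\frac\beta2\|\Delta\|^2 .
\]
The claim follows from $h\le1/\beta$ and $\|F(x)\|\le G\gamma/\beta$.
\end{proof}

\paragraph{Step 1: The global rate.}
Whether or not a sweep is kept, the point $y_0$ of the next cycle lies in
$\cM_{\epsilon_1}$ and has merit at most $\Psi(y_t)$. So the decreases in
Lemma~\ref{lem:descent} telescope over the very first step and all the steps
$y_i\to y_{i+1}$. Their sum is at most $\Psi(x_0)-\underline f$. Each group of $t$
such steps is followed by at most $t+2$ other steps. They therefore make up at
least $k/4$ of the first $k$ steps, which proves the first claim.

\paragraph{Step 2: The safeguard preserves the local rate.}
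We first check that $\Psi\ge f(x_\star)$ near $x_\star$. Let $y$ be near $x_\star$
and let $\hat y$ be a nearest feasible point. Then $y-\hat y$ is normal to $\cM$
at $\hat y$, so $\|F(y)\|\ge\gamma\|y-\hat y\|/2$. It follows that
\[
  f(y)\ge f(\hat y)-G\|y-\hat y\|\ge f(x_\star)-\sigma\|F(y)\| .
\]

Now let a cycle start at $x$ near $x_\star$, with $r=\dist(x,\cX)$. By
Section~\ref{sec:proof-local}, the sweep stays in $\cM_{\epsilon_1}$ and ends at a
point $x'$ within $O(r^2)$ of some $\bar x'\in\cX$. Let $z=S_h(x')$.
Lemma~\ref{lem:multi} gives $\|z-\bar x'\|=O(r^2)$ and $F(z)=O(r^4)$. Since
$\nabla\mathcal L_{\bar x'}(\bar x')=0$,
\[
  \Psi(z)=\mathcal L_{\bar x'}(z)+O(\|F(z)\|)=f(x_\star)+O(r^4).
\]
If the sweep is discarded, then
$\Psi(y_t)-\Psi(S_h(y_t))\le\Psi(z)-f(x_\star)=O(r^4)$, and
Lemma~\ref{lem:descent} gives $R(y_t)=O(r^2)$. In both cases, the next cycle
starts within $O(r)$ of $x$ and with residual $O(R(x)^2)$. Step 4 of
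Section~\ref{sec:proof-local} now applies, and the limit must be the accumulation
point $x_\star$. \qed

\section{Example}\label{sec:example}
We revisit the example of~\cite{BM}, in which $f(x)=x^\sT Qx/2$ and
$F(x)=\|x\|^2-1$. Let the symmetric matrix $Q$ have distinct eigenvalues
$\mu_0<\mu_1<\dots<\mu_s$, with arbitrary multiplicities. The minimizers are the
unit vectors in the eigenspace of $\mu_0$, and at each of them
$\Lambda=\{\mu_1-\mu_0,\dots,\mu_s-\mu_0\}$.

Let $x_\perp$ be the component of $x$ orthogonal to that eigenspace. Near a
minimizer,
\[
  \|\rgrad f(x)\|=\Big\|Qx-\frac{x^\sT Qx}{\|x\|^2}x\Big\|
  \ge\frac{\mu_1-\mu_0}2\|x_\perp\|,\qquad
  \dist(x,\cX)\le2\|x_\perp\|+|F(x)| .
\]
So Assumption~\ref{ass:eb} holds even if $\mu_0$ is a multiple eigenvalue, a case
excluded in~\cite{BM}. If $Q$ is a multiple of the identity plus a matrix of rank
$p$, then $s\le p$. The rule with memory $p$ then squares the error locally every
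$2p+1$ iterations, whatever the dimension and the eigengap.

\section{Conclusion}
First-order SQP converges doubly exponentially under a suitable choice of scalar
stepsizes, with an order set by the number of distinct eigenvalues of the
Riemannian Hessian. For a known spectrum we determined the optimal order. For an
unknown spectrum, our cycle length is optimal for the first squaring, but later
cycles might reuse earlier fits. We do not know how much of the gap between the
orders $2^{1/(2s+1)}$ and $2^{1/(s+1)}$ such reuse can close.

\appendix
\section{Proof of technical results}

\subsection{Proof of Lemma~\ref{lem:taylor}}
We use the projection bound $\|P_x-P\|\le(2\beta_F/\gamma)\|e\|$, which holds under
Assumptions~\ref{ass:smooth} and~\ref{ass:cq}; see~\cite{BM}. The multiplier in
$\mathcal L_{\bar x}$ has norm $O(1)$. So $\|W\|=O(1)$ and
$\nabla\mathcal L_{\bar x}(x)=We+O(\|e\|^2)$. Since $P_x\nabla F(x)^\sT=0$,
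\[
  \rgrad f(x)=P_x\nabla\mathcal L_{\bar x}(x)=PWe+O(\|e\|^2).
\]
As $F(\bar x)=0$, Taylor's theorem gives both $F(x)=\nabla F(\bar x)e+O(\|e\|^2)$
and $F(x)=\nabla F(x)e+O(\|e\|^2)$. The second expansion and
$\|\nabla F(x)^\dagger\|\le1/\gamma$ yield
\[
  \nabla F(x)^\dagger F(x)=(I-P_x)e+O(\|e\|^2)=P^\perp e+O(\|e\|^2).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:multi}}
Let $e_i=x_i-\bar x$ and $T_i=P-\eta_iPW$. By~\eqref{eq:closed} and
Lemma~\ref{lem:taylor}, there is $L=O(1+\overline\eta)$ with $L\ge1$ such that
\[
  \|T_i\|\le L,\qquad\|e_{i+1}-T_ie_i\|\le L\|e_i\|^2
  \quad\text{whenever }\|e_i\|\le\delta/2 .
\]
For $C_N$ large enough, $r\le1/\Gamma$ implies $(2L)^Nr\le\min\{1,\delta/2\}$.
Induction then gives $\|e_i\|\le(2L)^ir$ for $i\le N$, and
\[
  \|e_i-T_{i-1}\cdots T_0e_0\|\le\sum_{l<i}L^{i-l}(2L)^{2l}r^2\le N(2L)^{2N}r^2 .
\]
Each $T_l$ maps into the tangent space at $\bar x$ and agrees there with
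$I-\eta_lH$. Hence $T_{i-1}\cdots T_0e_0=\Pi_ia$. This vector is tangent, so
$\nabla F(\bar x)\Pi_ia=0$ and $PW\Pi_ia=\Pi_iHa$. Applying
Lemma~\ref{lem:taylor} at $x_i$ and enlarging $C_N$ gives the two remaining
bounds. \qed

\end{document}
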